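\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sat}{sat}

\title{Global Path Following for Incrementally Stable Marine Vessels:\\
On Periodic Paths, Strict Feasibility Suffices\\ in Almost Every Unknown Constant Current}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask when a vessel can be made to converge to a curved path from every initial state in an unknown constant current. The vessel is any exactly known control-affine model that has incrementally stable velocity dynamics, keeps moving through the water, and turns more when given more rudder. The rudder is saturated, the thrust may be fixed, and only noise-free position fixes are measured. For periodic paths, which include closed paths, it is necessary that some open-loop motion along the path exists. It is shown that this condition, with any positive rudder margin, is also sufficient outside a set of currents covered by countably many Lipschitz curves. One controller serves for all these currents, and the exceptional set cannot in general be removed. No bound on the curvature, no relation between current and vessel speed, and no hypothesis on the zero dynamics is needed. For arbitrary paths, an explicit guidance law gives exponential convergence when the open-loop motions have a uniform margin and depend on the current in a Lipschitz manner. Case studies verify this condition for two classes of vessels and paths.
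\end{abstract}

\section{Introduction}
This paper concerns path following for underactuated marine vessels in an unknown constant current. For straight lines, integral line-of-sight guidance is a well-tested solution \cite{caharija}. For curved paths there are several designs, each with its own sufficient conditions. These conditions do not tell us when the problem itself can be solved.

Local solutions are given in \cite{encarnacao,local}. A path variable with a nonsingular update law is used in \cite{lapierre}, and is combined with a current observer in \cite{moe}. Belleter, Maghenem, Paliotta and Pettersen \cite{global} give a global design together with an analysis of the sway velocity, and their work is the starting point of this paper. They use a model with linear damping, two unconstrained inputs, and measurements of position, heading and all relative velocities. They require a curvature bound, a surge speed above twice the current, and positivity of a coefficient $C_r$ by which the control law divides.

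Closed paths are treated by nested set stabilisation under a curvature bound in \cite{maggiore}, and by orbital stabilisation in \cite{yi}. Other works simplify the dynamics by controlling a different point, such as the hand position \cite{paliotta} or the zero-sideslip point \cite{krstic}. Input constraints are considered for path following with a kinematic model in \cite{hung}, and for trajectory tracking in \cite{laghrouche}. A given periodic motion can be stabilised through its transverse linearisation \cite{shiriaev}. That method is local, uses the full state, and needs the linearisation to be stabilisable.

There is one obstruction that no design can avoid. A vessel cannot converge to a closed path if it cannot stay on that path even when the current is known and the initial state can be chosen. Our main result, Theorem~\ref{th:main}, says that this is essentially the only obstruction. It holds for periodic paths and for exactly known models that satisfy Assumptions~\ref{as:mem} and~\ref{as:rud} below. We construct one controller, fed by position fixes alone, with the following property. For almost every current, if a single motion along the path exists with some rudder to spare, then the controller brings the vessel to the path from every initial state. To our knowledge, no such equivalence was known for underactuated vessels.

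The idea is to use the current as a control input. If the vessel executes a motion that was planned for a fictitious current $V^*$ while the true current is $V$, then it drifts relative to the path with velocity $V-V^*$. The motions planned for nearby currents therefore move the vessel in any direction, provided that one can switch between them at small cost. They need not be unique or depend continuously on the current. We show that cheap switches nevertheless exist in all directions, except at currents that lie on countably many Lipschitz curves. When the motions are Lipschitz in the current, the same idea gives an explicit law with exponential convergence, also on paths that are not periodic (Theorem~\ref{th:lip}).

Several tools are borrowed. The sets of feasible states are viability kernels \cite{aubin}. The covering argument is the one behind the classical theorem on contingents of plane sets \cite[Ch.~IX]{saks}. The heading loop is a sampled form of low-gain integral control \cite{desoer}, and planning by concatenation of feasible motions is familiar from \cite{frazzoli}. Like the observer of \cite{aguiar} used in \cite{global}, our estimator compares position with dead reckoning. The first case study uses stable inversion \cite{devasia}.

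The paper is organised as follows. Sections~\ref{sec:mdl} and~\ref{sec:pd} give the model and the objective, and Section~\ref{sec:nom} defines feasibility. The observer, the controller and two guidance laws are presented in Section~\ref{sec:ctrl} and analysed in Section~\ref{sec:cl}. Section~\ref{sec:case} contains the case studies and Section~\ref{sec:con} concludes. The lemmas and propositions are proved in the Appendix.

\section{Vehicle Model}\label{sec:mdl}
We identify the horizontal plane with $\Cx$. Let $p$ be the position of any chosen point of the vessel and let $\psi$ be the heading. Let $z\in\R^n$ collect the velocities relative to the water and any further states, such as roll or the state of the steering gear. The model is
\begin{subequations}\label{eq:mdl}
\begin{align}
\dot p&=e^{i\psi}w(z)+V,\label{eq:p}\\
\dot\psi&=r(z),\label{eq:psi}\\
\dot z&=f(z)+g(z)\delta+G(z)\tau,\label{eq:z}
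\end{align}
\end{subequations}
where all functions are smooth and known. Here $w=u_r+iv_r$ combines the relative surge and sway velocities, $r$ is the yaw rate, $\delta$ is the rudder command, and $\tau$ contains the other inputs. An input is \emph{admissible} if it is measurable, $|\delta|\le\bar\delta$ and $\tau\in\mc T$, where $\bar\delta>0$ and $\mc T$ is compact and convex. When $\mc T$ is a single point, the vessel is controlled by the rudder alone.

\begin{assumption}\label{as:cur}
The current $V\in\Cx$ is constant and $|V|\le V_{\max}$, where $V_{\max}$ is any known number.
\end{assumption}

\begin{assumption}\label{as:mem}
There is a compact set $Z$, forward invariant under admissible inputs, on which $w\ne0$. Under every admissible input, every solution of \eqref{eq:z} exists for all $t\ge0$ and enters $Z$. There are $C_0,\lambda>0$ such that any two solutions in $Z$, under admissible inputs with the same $\tau$, satisfy
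\begin{equation}\label{eq:mem}
|z_1(t)-z_2(t)|\le C_0e^{-\lambda t}|z_1(0)-z_2(0)|+C_0\sup_{[0,t]}|\delta_1-\delta_2|.
\end{equation}
\end{assumption}

\begin{assumption}\label{as:rud}
There is $K>0$ such that, if two such solutions have the same initial value and $\delta_2=\delta_1+b$ for a constant $b>0$, then
\begin{equation}\label{eq:rud}
\int_0^t\big(r(z_2)-r(z_1)\big)\,ds\ge(Kt-C_0)\,b,\qquad t\ge0.
\end{equation}
\end{assumption}

Assumption~\ref{as:mem} is an incremental form of course stability. Assumption~\ref{as:rud} says that more rudder gives more turn in the long run. Neither involves the path or the current.

\begin{remark}
Both assumptions hold for every $\bar\delta$ for the linear sway--yaw model at constant positive speed \cite{fossen}, if its matrix is Hurwitz and its steady yaw-rate gain is positive. The same is true of the nonlinear steering model $\dot r=-h(r)+\delta$, $w\equiv U>0$, with $\inf h'>0$. Coupled nonlinear models are treated in Section~\ref{sec:case}. A course-unstable hull is covered only after an inner loop that enforces the assumptions has been included in $f$.
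\end{remark}

\section{Problem definition}\label{sec:pd}
The path $P$ is a $C^1$ curve $p_P:\R\to\Cx$, parametrised by arc length $\theta$, with tangent $e^{i\gamma(\theta)}$. Its curvature, when it exists, is $\kappa=\gamma'$. We call $P$ \emph{periodic} if its tangent has a period $L>0$. Closed curves, straight lines, sinusoids and regular survey patterns with rounded turns are periodic.

We fix a least rate of progress $\sigma_{\min}>0$. We also allow a closed \emph{task set} $\mc C$ of triples $x=(\theta,\psi,z)\in\R\times\mathbb S^1\times\R^n$, which is $L$-periodic in $\theta$ when the path is periodic. It can prescribe the surge speed or limit the crab angle, and it may be the whole space. The distance $d(x,x')$ is the sum of the distances in the three components. Distances between angles are measured on the circle.

A solution of \eqref{eq:mdl} \emph{follows $P$} if there is a Lipschitz function $\theta(t)$ such that, as $t\to\infty$,
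\begin{equation}\label{eq:obj}
p-p_P(\theta)\to0,\qquad \dist\big((\theta,\psi,z),\mc C\big)\to0,\qquad \liminf\dot\theta\ge\sigma_{\min}.
\end{equation}
The velocities, including the sway, are bounded by Assumption~\ref{as:mem}.

A \emph{position controller} is a causal rule that produces an admissible input from exact samples of $p$. It has no access to $V$, $\psi$ or $z$. It \emph{solves the problem for $V$} if, in that current, the vessel follows $P$ from every initial state $(p,\psi,z)$.

\section{Nominal Motions}\label{sec:nom}
Let $|V'|\le V_{\max}$ and $0<a\le\bar\delta$. A \emph{nominal motion} for the current $V'$ with rudder bound $a$ consists of a solution of \eqref{eq:psi}--\eqref{eq:z} on $[0,\infty)$, under an admissible input with $|\delta|\le a$, and a Lipschitz function $\theta$, such that
\begin{equation}\label{eq:nom}
\dot\theta\,e^{i\gamma(\theta)}=e^{i\psi}w(z)+V',\qquad \dot\theta\ge\sigma_{\min},\qquad z\in Z,\qquad(\theta,\psi,z)\in\mc C.
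\end{equation}
This is an open-loop motion that stays exactly on the path. It need not be periodic.

Let $\mc K(a)$ be the set of pairs $(V',x)$ such that $x$ is the initial state of such a motion. Along a nominal motion, $(V',x(t))$ stays in $\mc K(a)$. Let $\mc F(a)$ be the set of currents that occur in $\mc K(a)$. The \emph{feasible} and the \emph{strictly feasible} currents are the elements of
\[
\mc F=\mc F(\bar\delta)\qquad\text{and}\qquad\mc F^\circ=\bigcup_{a<\bar\delta}\mc F(a),
\]
respectively. For a periodic path we take $\theta$ modulo $L$ in $\mc K(a)$, and we assume nothing further about these sets. For a general path we use the following condition.

\begin{condition}\label{co:lip}
There are an open set $\Omega\subset\{|V'|\le V_{\max}\}$ and constants $\mu\in(0,\bar\delta)$ and $\Lambda>0$ with the following property. For each $V'\in\Omega$ there is a nominal motion with rudder bound $\bar\delta-\mu$ that starts at $\theta=0$. Denoting its state at abscissa $\theta$ by $\Pi(\theta,V')$, we have
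\[
d\big(\Pi(\theta,V'),\Pi(\theta,V'')\big)\le\Lambda|V'-V''|,\qquad\theta\ge0,\quad V',V''\in\Omega.
\]
\end{condition}

\section{Controllers, Observer, and Guidance}\label{sec:ctrl}
We present first the observer, then the rudder controller, and then the guidance laws. All of them work on windows $I_j=[t_j,t_{j+1})$, where $t_j=jT$.

Let $\ell>0$ be a Lipschitz constant of both $w$ and $r$ on $Z$, and let $w_{\min}=\min_Z|w|$. Let $a_{\max}>0$ bound $|\frac{d}{dt}(e^{i\psi}w(z))|$ on $Z$ under admissible inputs. Put $Q=4\ell C_0/\lambda$ and choose $T$ so large that
\begin{equation}\label{eq:T}
C_0e^{-\lambda T}\le\tfrac14,\qquad KT\ge2C_0(1+Q),\qquad w_{\min}KT\ge2\pi\ell C_0.
\end{equation}
Finally, let
\begin{equation}\label{eq:beta}
\vartheta=e^{-\lambda T/4},\qquad\beta_j=\beta_0\vartheta^j,\qquad0<\beta_0\le\min\Big\{\frac{\bar\delta}{4},\frac{\pi}{\ell C_0T}\Big\}.
\end{equation}

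\subsection{Current and heading estimator}
The controller runs a copy of the vessel in still water, driven by the applied input:
\begin{equation}\label{eq:copy}
\dot q=e^{i\hat\psi}w(\hat z),\qquad\dot{\hat\psi}=r(\hat z),\qquad\dot{\hat z}=f(\hat z)+g(\hat z)\delta+G(\hat z)\tau,\qquad\hat z(0)\in Z.
\end{equation}
Asymptotically, the true track is a rotated copy of $q$ plus a uniform drift. The drift is removed by the operator
\[
D_jy(s)=y(t_j+s)-y(t_j)-\tfrac sT\big(y(t_{j+1})-y(t_j)\big),\qquad0\le s\le T.
\]
Let $E_j=\max_s|D_jq(s)|$, attained at $s_j$. The input on $I_j$ will be decided at $t_j$, so $E_j$ and $s_j$ are known in advance. From the fixes at $t_j$, $t_j+s_j$ and $t_{j+1}$ we compute
\begin{equation}\label{eq:obs}
\hat c_{j+1}=\frac{D_jp(s_j)}{D_jq(s_j)},\qquad
\hat V_{j+1}=\frac{p(t_{j+1})-p(t_j)-\hat c_{j+1}\big(q(t_{j+1})-q(t_j)\big)}{T}.
\end{equation}
The estimate of the heading offset is $\hat\varphi_j=\arg\hat c_j$, with $\arg0=0$.

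\subsection{Rudder control}
On $I_j$ the guidance supplies a fictitious current $V^*$ and a piece of a nominal motion for $V^*$. This reference has state $x^*=(\theta^*,\psi^*,z^*)$, input $(\delta^*,\tau^*)$ and rudder bound $\bar\delta-\mu$, where $\mu\ge2\beta_j$. It may jump at the times $t_j$. Let $\tilde\psi_j\in(-\pi,\pi]$ represent the angle $\hat\psi(t_j)+\hat\varphi_j-\psi^*(t_j)$. On $I_j$ we apply
\begin{equation}\label{eq:ctrl}
\delta=\delta^*-k_\psi\tilde\psi_j+b_j,\qquad\tau=\tau^*,\qquad k_\psi=\min\Big\{\frac{\mu}{2\pi},\frac1{\ell C_0T}\Big\}.
\end{equation}
We take $b_j=0$ if this choice gives
\begin{equation}\label{eq:exc}
E_j\ge\frac{(\ell C_0\beta_j)^2}{32a_{\max}},
\end{equation}
and $b_j=\beta_j$ otherwise. This vanishing offset is needed because heading and current cannot be separated on a uniform straight track.

The guidance may also declare a window \emph{idle}. Then $x^*$ is frozen, $\tau$ is a fixed element of $\mc T$, and $\delta=b_j$, with $b_j$ chosen by the same rule. The window $I_0$ is idle and $x^*(0)=(0,0,\hat z(0))$. In all cases the input is admissible.

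\subsection{Guidance for periodic paths}\label{sec:g1}
Define the path-following error $e=p-p_P(\theta^*)$, and let $\mc K_m=\mc K(\bar\delta-2\beta_m)$. The first decision is taken at $t_1$. At a decision time $t_j$, let $x^-$ and $e^-$ be the left limits of $x^*$ and $e$, and proceed as follows.
\begin{enumerate}
\item Find the least $m\in\{0,\dots,j\}$ for which the set
\[
\mc A_j=\big\{x:\ (V',x)\in\mc K_m\text{ for some }V'\text{ with }|V'-\hat V_j|\le1/j\big\}
\]
is not empty. Let $x^\circ$ be a point of $\mc A_j$ nearest to $x^-$, and put $\mu=2\beta_m$.
\item Among the pairs $(\hat V_j+h,x)\in\mc K_m$ with
\begin{equation}\label{eq:cone}
|h|\ge1/j,\qquad\operatorname{Re}(\bar h\,e^-)\ge\tfrac45|h|\,|e^-|,
\end{equation}
choose one that minimises the cost $|h|+d(x,x^\circ)$.
\item Put $V^*=\hat V_j+h$. Use a nominal motion for $V^*$ with rudder bound $\bar\delta-\mu$ that starts at $x$, with $\theta$ lifted to the value nearest to $\theta^*(t_j^-)$. Keep it for
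\begin{equation}\label{eq:N}
\max\Big\{1,\Big\lceil\frac{|e^-|}{2T|h|}\Big\rceil\Big\}
\end{equation}
windows, and then take the next decision. We call these windows a \emph{leg}.
\end{enumerate}
If step 1 or step 2 has no candidate, then $I_j$ is idle and the next decision is taken at $t_{j+1}$. The minima exist by Lemma~\ref{le:comp} below.

\subsection{Guidance for general paths}\label{sec:g2}
Under Condition~\ref{co:lip} no search is needed. Take $\beta_0\le\mu/2$ and a gain $k_p>0$, and let $\sat_R$ be the nearest-point projection onto the disc $\{|h|\le R\}$. For $j\ge1$, the window $I_j$ is idle if $\hat V_j\notin\Omega$. Otherwise we set
\begin{equation}\label{eq:g2}
V^*=\hat V_j+\sat_{R_j}\big(k_p\,e(t_j)\big),\qquad R_j=\tfrac12\dist(\hat V_j,\Cx\setminus\Omega),
\end{equation}
and continue along $\Pi(\cdot,V^*)$ from the present abscissa. Thus $V^*\in\Omega$, and $\theta^*$ is continuous.

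\section{Closed-Loop Analysis}\label{sec:cl}
Assumptions~\ref{as:cur}--\ref{as:rud} are in force in this section. The input is admissible and is fixed at the start of each window, so the closed loop is forward complete. The constants in the symbols $O(\cdot)$ may depend on the solution. The analysis has three steps:
\begin{enumerate}
\item We show that the estimates converge, whatever the guidance does.
\item We show that $\dot e$ equals $V-V^*$, up to terms driven by the jumps of the reference.
\item We show that, for almost every current, small jumps give access to all directions of $V-V^*$.
\end{enumerate}

\begin{lemma}[Convergence of the estimates]\label{le:obs}
Inequality \eqref{eq:exc} holds in every window. For each solution there is a constant $\varphi$ such that
\[
|z-\hat z|+|\psi-\hat\psi-\varphi|=O(e^{-\lambda t}),\qquad|\hat V_j-V|+|\hat\varphi_j-\varphi|=O(\vartheta^j).
\]
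\end{lemma}
The proof is in the Appendix. The two choices of $b_j$ lead to different final velocities, so at least one of them bends the track. The bend decays more slowly than the error of the copy \eqref{eq:copy}.

For the next lemma, put $\tilde z_j=\hat z(t_j)-z^*(t_j)$ and
\[
W_j=|\tilde\psi_j|+Q|\tilde z_j|,\qquad J_j=d\big(x^*(t_j),x^*(t_j^-)\big).
\]

\begin{lemma}[The fictitious current as an input]\label{le:trk}
Suppose that, from some time on, no window is idle and $\mu$ is constant. There are $\varrho\in(0,1)$ and $C_1>0$, depending only on the model, $T$ and $\mu$, such that for all large $j$
\begin{align}
W_{j+1}&\le\varrho W_j+(1+Q)J_{j+1}+O(\vartheta^j),\label{eq:W}\\
|\dot e-(V-V^*)|&\le C_1W_j+O(\vartheta^j)\quad\text{on }I_j.\label{eq:e}
\end{align}
\end{lemma}
The proof is in the Appendix. Over a long window, the turn produced by a constant rudder offset outweighs the velocity transient that it leaves behind.

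\begin{lemma}[Compactness]\label{le:comp}
Let $P$ be periodic. Then each set $\mc K(a)$ is compact. If some solution of \eqref{eq:mdl} under an admissible input follows $P$ in the current $V$, then $V\in\mc F$.
\end{lemma}

Consider the twelve open sectors $S_l=\{h\ne0:|\arg(he^{-il\pi/6})|<\pi/12\}$, $l=0,\dots,11$. A current $V\in\mc F(a)$ is \emph{regular for $\mc K(a)$} if for every $\varepsilon>0$ there is $\eta>0$ with the following property. For every $x$ with $(V,x)\in\mc K(a)$ and every $l$, there is $(V',x')\in\mc K(a)$ such that
\begin{equation}\label{eq:reg}
V'-V\in S_l,\qquad\eta\le|V'-V|<\varepsilon,\qquad d(x,x')<\varepsilon.
\end{equation}

\begin{lemma}[Almost every current is regular]\label{le:reg}
Let $P$ be periodic. The currents in $\mc F(a)$ that are not regular for $\mc K(a)$ are covered by countably many Lipschitz curves.
\end{lemma}
Both lemmas are proved in the Appendix. For Lemma~\ref{le:reg}, the currents at which regularity fails are sorted into countably many classes. Within a class, no difference of two currents lies in a certain double sector, so the class lies on a Lipschitz graph.

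\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:cur}--\ref{as:rud} hold and let $P$ be periodic.
\begin{enumerate}
\item[(i)] If $V\notin\mc F$, then no admissible input makes the vessel follow $P$ from any initial state.
\item[(ii)] There is a set $\mc N$, covered by countably many Lipschitz curves and hence of zero area, such that the position controller \eqref{eq:copy}--\eqref{eq:exc}, with the guidance of Subsection~\ref{sec:g1}, solves the problem for every $V\in\mc F^\circ\setminus\mc N$.
\item[(iii)] For all but countably many rudder limits in $(0,\bar\delta]$, the following are equivalent for almost every $V$: a nominal motion within that limit exists; some input within that limit makes the vessel follow $P$ from some initial state; the controller in (ii), built for that limit, solves the problem for $V$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is contained in Lemma~\ref{le:comp}. For (ii), let $\mc N$ be the union over $m$ of the exceptional sets that Lemma~\ref{le:reg} gives for $\mc K_m$. Fix $V\in\mc F^\circ\setminus\mc N$ and any initial state. Every leg is finite, so there are infinitely many decisions.

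We first show that $V^*\to V$ and $J_j\to0$. Let $m$ be the least index with $V\in\mc F(\bar\delta-2\beta_m)$. The finitely many sets with a smaller index are compact and do not contain $V$. By Lemma~\ref{le:obs}, $|\hat V_j-V|\le1/j$ for large $j$. Hence step 1 selects this $m$ at all late decisions. Put $\mc X_V=\{x:(V,x)\in\mc K_m\}$. By compactness,
\[
\omega(s):=\sup\big\{\dist(x,\mc X_V):\ (V',x)\in\mc K_m,\ |V'-V|\le s\big\}\to0\qquad\text{as }s\to0.
\]
At late decisions we have $\mc X_V\subset\mc A_j$ and $\dist(x^\circ,\mc X_V)\le\omega(2/j)$.

Given $\varepsilon>0$, take $\eta$ from the definition of regularity. Choose a sector whose axis is within $\pi/12$ of the direction of $e^-$, or any sector if $e^-=0$. Apply \eqref{eq:reg} to a point of $\mc X_V$ nearest to $x^\circ$. The vector $V'-V$ has length at least $\eta$ and, if $e^-\ne0$, makes an angle less than $\pi/6$ with $e^-$. Since $\cos(\pi/6)>4/5$, the vector $h=V'-\hat V_j$ satisfies \eqref{eq:cone} once $j$ is large in terms of $\eta$. This candidate costs at most $2\varepsilon+1/j+\omega(2/j)$. Therefore only finitely many windows are idle, and the minimal cost tends to zero. In particular $h\to0$ and $V^*\to V$.

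At a late decision, $x^-$ is a state of the preceding nominal motion. If $V^-$ denotes the current of that motion, then $(V^-,x^-)\in\mc K_m$. Since $\mc X_V\subset\mc A_j$,
\[
d(x^-,x^\circ)\le\dist(x^-,\mc X_V)\le\omega(|V^--V|)\to0.
\]
Together with the bound on the cost, this gives $J_j\to0$. Then \eqref{eq:W} gives $W_j\to0$.

We now consider the position error on a leg that starts at $t_j$. There are no jumps inside the leg. By \eqref{eq:W}, the sum of $W$ over its windows is at most $W_j/(1-\varrho)+O(\vartheta^j)$, however long the leg is. Also $|e(t_j)-e^-|\le J_j$. Integrating \eqref{eq:e}, we obtain
\begin{equation}\label{eq:leg}
e(t)=e^--(t-t_j)h+(t-t_j)(V-\hat V_j)+o(1),
\end{equation}
where $o(1)\to0$ as $j\to\infty$, uniformly on the leg. By \eqref{eq:cone} and \eqref{eq:N}, $t-t_j\le T+j|e^-|/2$. Since $j\vartheta^j\to0$, the third term in \eqref{eq:leg} has size $o(1)(1+|e^-|)$. With $s=(t-t_j)|h|$, inequality \eqref{eq:cone} gives
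\[
|e^--(t-t_j)h|^2\le|e^-|^2-\tfrac85s|e^-|+s^2.
\]
The right-hand side is at most $|e^-|^2$ for $0\le s\le|e^-|/2$, and equals $\frac9{20}|e^-|^2$ at $s=|e^-|/2$. The final value of $s$ lies between $|e^-|/2$ and $|e^-|/2+T|h|$, and $h\to0$. On late legs we therefore have
\[
\sup_{\text{leg}}|e|\le2|e^-|+o(1),\qquad|e^-_{\text{next}}|\le\tfrac34|e^-|+o(1),
\]
where $e^-_{\text{next}}$ is the value of $e^-$ at the next decision. It follows that $e(t)\to0$.

Since $W_j\to0$, Lemma~\ref{le:obs} and \eqref{eq:mem} also give $z-z^*\to0$ and $\psi-\psi^*\to0$. On $I_j$ define
\[
\theta(t)=\theta^*(t)-\big(\theta^*(t_j)-\theta^*(t_j^-)\big)\frac{t_{j+1}-t}{T}.
\]
This function is Lipschitz. On late windows $|\theta-\theta^*|\le J_j$ and $\dot\theta\ge\sigma_{\min}-J_j/T$. Thus \eqref{eq:obj} holds, which proves (ii).

For (iii), note that the assumptions remain true, with the same $Z$, when the rudder limit is reduced. The sets $\mc F(a)\setminus\bigcup_{a'<a}\mc F(a')$ are pairwise disjoint Borel subsets of a disc, so at most countably many have positive area. For every other limit, almost every feasible current is strictly feasible, and (i) and (ii) give the equivalence.
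\end{proof}

\begin{theorem}\label{th:lip}
Let Assumptions~\ref{as:cur}--\ref{as:rud} and Condition~\ref{co:lip} hold, for a path that need not be periodic. Choose $k_p>0$ with
\begin{equation}\label{eq:kp}
k_pT\le1,\qquad6TC_1(1+Q)\Lambda k_p\le1-\varrho.
\end{equation}
Then the position controller \eqref{eq:copy}--\eqref{eq:exc}, with the guidance \eqref{eq:g2}, solves the problem for every $V\in\Omega$. Moreover, $e(t)=O(e^{-\lambda't})$, where $\lambda'>0$ does not depend on $V$ or on the initial state.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:obs}, only finitely many windows are idle. Put $R=\frac12\dist(V,\Cx\setminus\Omega)>0$, $e_j=e(t_j)$ and $h_j=\sat_R(k_pe_j)$. The saturation is $1$-Lipschitz in its argument and in its radius, so $V^*-V=h_j+O(\vartheta^j)$ on $I_j$. From \eqref{eq:e} and $k_pT\le1$ we get
\[
|e_{j+1}|\le|e_j|-T|h_j|+TC_1W_j+O(\vartheta^j).
\]
From Condition~\ref{co:lip} and \eqref{eq:e} we get
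\[
J_{j+1}\le\Lambda k_p|e_{j+1}-e_j|+O(\vartheta^j)\le\Lambda k_pT\big(|h_j|+C_1W_j\big)+O(\vartheta^j).
\]
Let $\Upsilon_j=|e_j|+3TC_1W_j/(1-\varrho)$. These two bounds, \eqref{eq:W} and \eqref{eq:kp} yield
\[
\Upsilon_{j+1}-\Upsilon_j\le-\tfrac T2\big(|h_j|+C_1W_j\big)+O(\vartheta^j).
\]
Summation shows that $h_j\to0$, so $h_j=k_pe_j$ for large $j$. From then on $\Upsilon_{j+1}\le\varrho'\Upsilon_j+O(\vartheta^j)$, with a constant $\varrho'\in(0,1)$ that is independent of the solution. Hence $e_j$ and $W_j$ decay exponentially. By \eqref{eq:e}, \eqref{eq:mem} and Lemma~\ref{le:obs}, so do $e$, $z-z^*$ and $\psi-\psi^*$. Thus \eqref{eq:obj} holds with $\theta=\theta^*$.
\end{proof}

\begin{remark}
The theorems assert global convergence. They do not assert Lyapunov stability, or robustness to noise and model error. Theorem~\ref{th:main} is a solvability result: its guidance uses the sets $\mc K_m$, and no rate is claimed. The guidance in Theorem~\ref{th:lip} needs only the family $\Pi$ and its inputs.
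\end{remark}

\section{Case Study}\label{sec:case}
This section contains three analytical case studies. The first two verify Condition~\ref{co:lip}. The third shows that the exceptional set in Theorem~\ref{th:main} is needed.

\subsection{Steering by the rudder alone}
Let the thrust be fixed, so that $\dot z=f(z)+g(z)\delta$, and let $\mc C$ be the whole space. Let $z=0$ represent straight cruising, with $f(0)=0$, $r(0)=0$ and $w(0)=U>0$.

\begin{assumption}\label{as:gen}
\leavevmode
\begin{enumerate}
\item[(a)] The velocity dynamics are input-to-state stable, and $Df(0)$ is Hurwitz.
\item[(b)] The linearisation has the port--starboard symmetric form
\[
\dot z_e=A_ez_e,\qquad\dot z_o=A_oz_o+B_o\delta,\qquad w-U=c_uz_e+ic_vz_o,\qquad r=c_rz_o,
\]
where $z=(z_e,z_o)$ and all matrices are real.
\item[(c)] The function $H(s)=(Uc_r+sc_v)(sI-A_o)^{-1}B_o$ has no zero on the imaginary axis.
\item[(d)] For some $k\ge1$, the time derivatives of $e^{i\psi}w(z)$ of order less than $k$ do not involve $\delta$ near $z=0$. In the derivative of order $k$, the coefficient of $\delta$ is nonzero at $z=0$.
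\end{enumerate}
\end{assumption}
Here $H$ is the transfer function from rudder to lateral acceleration. It may have zeros in the right half-plane. We choose the sign of $\delta$ so that $H(0)>0$.

\begin{proposition}\label{pr:gen}
Under Assumption~\ref{as:gen}, Assumptions~\ref{as:mem} and~\ref{as:rud} hold for all sufficiently small $\bar\delta$. Fix such a $\bar\delta$, any $V_{\max}<U$, and $\sigma_{\min}<U-V_{\max}$. Then there is $\kappa_0>0$ such that Condition~\ref{co:lip} holds, with $\Omega=\{|V|<V_{\max}\}$, for every path with $\kappa\in C^{k-1}$ and $|\kappa|,\dots,|\kappa^{(k-1)}|\le\kappa_0$.
\end{proposition}

As an example, consider the model $M\dot\nu_r+C(\nu_r)\nu_r+D\nu_r=B[T_u,\delta]^T$ of \cite{global}, written at the pivot point, with $\nu_r=[u_r,v_r,r]^T$ and $M=M^T>0$. The rudder then acts only on $\dot r$, and the sway equation is
\begin{equation}\label{eq:sway}
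\dot v_r=X(u_r)r+Y(u_r)v_r,
\end{equation}
with affine functions $X$ and $Y$. Keep $T_u$ constant, let $U>0$ be the resulting speed, and put $z=\nu_r-[U,0,0]^T$. The matrix $C(\nu_r)$ is skew-symmetric with first column $[0,0,m_{22}v_r+m_{23}r]^T$. Therefore
\begin{align*}
\tfrac{d}{dt}\tfrac12z^TMz={}&-d_{11}(u_r-U)^2-d_{22}v_r^2-(d_{23}+d_{32}+m_{22}U)v_rr\\
&-(d_{33}+m_{23}U)r^2+(b_{22}v_r+b_{32}r)\delta.
\end{align*}
Thus (a) holds if $d_{11},d_{22}>0$ and $4d_{22}(d_{33}+m_{23}U)>(d_{23}+d_{32}+m_{22}U)^2$. Property (b) holds with $z_o=(v_r,r)$. By \eqref{eq:sway}, $H$ is a nonzero multiple of
\[
\frac{(U+X(U))s-UY(U)}{\det(sI-A_o)}.
\]
So (c) and (d) hold, with $k=2$, if $Y(U)\ne0$ and $U+X(U)\ne0$.

By Theorem~\ref{th:lip}, such a vessel follows all sufficiently gentle paths from every initial state, for any prescribed current bound below its cruising speed. It needs no speed control, compass or velocity sensor. The case $U+X(U)<0$, which the condition $C_r>0$ of \cite{global} excludes, is covered.

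\subsection{Constant surge speed with velocity loops}
We now allow the velocity measurements and the two unconstrained inputs of \cite{global}, and use them to impose
\begin{equation}\label{eq:loops}
\dot u_r=-k_u(u_r-u),\qquad\dot r=-k_r(r-\delta),
\end{equation}
with constants $u,k_u,k_r>0$. The input $\delta$ is now a yaw-rate command. Write $X=X(u)$ and $Y=Y(u)$, and take $\mc C=\{u_r=u\}$ and $\sigma_{\min}=V_{\max}=u/2$. Let $V_T+iV_N=e^{-i\gamma}V$ and $u_t=\sqrt{u^2+v_r^2}$. The vessel moves along the path when $\psi-\gamma$ equals
\[
\alpha(v_r,V_N)=-\arctan(v_r/u)-\arcsin(V_N/u_t).
\]
On the path, the coefficient $C_r$ of \cite{global} is $C_r=1-X\,\partial\alpha/\partial v_r$.

\begin{proposition}\label{pr:src}
Suppose that $X\ne0$, $Y<0$, and $C_r>0$ for $|v_r|\le3u/2$ and $|V_N|\le u/2$. Let $\kappa$ be $C^1$ with bounded derivative and $|\kappa|\le|Y|/(2|X|)$. Then, for large enough $\bar\delta$, the system \eqref{eq:sway}--\eqref{eq:loops} satisfies Assumptions~\ref{as:mem} and~\ref{as:rud}, and Condition~\ref{co:lip} holds with $\Omega=\{|V|<u/2\}$.
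\end{proposition}
For a constant desired speed and a bounded $\kappa'$, the range of curvatures and currents treated in \cite{global} is thus one instance of Theorem~\ref{th:lip}. The heading measurement is not needed for convergence.

\subsection{An exceptional segment}
Take $w\equiv U>0$ and $\dot r=-r+\delta$. Let $P$ be the real axis, let $\mc C$ be the whole space, and let $V_{\max}^2>U^2+\sigma_{\min}^2$. For $V=V_T+iU$ with $V_T\ge\sigma_{\min}$ and $|V|\le V_{\max}$, the choice $\psi=-\pi/2$, $r=\delta=0$ is a nominal motion. Hence $V\in\mc F^\circ$. On the other hand, every solution satisfies $\operatorname{Im}\dot p=U(1+\sin\psi)\ge0$. No input brings the vessel to the path from $\operatorname{Im}p(0)>0$. For every controller, the exceptional set therefore contains a segment, so the dimension of $\mc N$ in Theorem~\ref{th:main} cannot be lowered.

\section{Conclusions}\label{sec:con}
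Path following in an unknown constant current has been studied for known vessel models with incrementally stable velocity dynamics and an effective rudder. On a periodic path, and for almost every current, one open-loop motion with a rudder margin is enough for global convergence from position fixes alone. Without an open-loop motion, convergence is impossible. On general paths, a Lipschitz family of motions gives an explicit law with exponential convergence. For these vessels, deciding whether a periodic path can be followed is thereby reduced, up to the stated exceptions, to an open-loop question. Uncertain models and course-unstable hulls without an inner loop are not covered.

\begin{thebibliography}{99}\small
\bibitem{aguiar} A.P. Aguiar and A.M. Pascoal. Dynamic positioning and way-point tracking of underactuated AUVs in the presence of ocean currents. \emph{Int. J. Control}, 80, 2007.
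\bibitem{aubin} J.-P. Aubin. \emph{Viability Theory}. Birkh\"auser, 1991.
\bibitem{global} D.J.W. Belleter, M. Maghenem, C. Paliotta, and K.Y. Pettersen. Observer based path following for underactuated marine vessels in the presence of ocean currents: A global approach, with proofs. arXiv:1810.06974, 2018.
\bibitem{maggiore} D.J.W. Belleter, C. Paliotta, M. Maggiore, and K.Y. Pettersen. Path following for underactuated marine vessels. In \emph{IFAC Symp. Nonlinear Control Systems}, 2016.
\bibitem{caharija} W. Caharija et al. Integral line-of-sight guidance and control of underactuated marine vehicles: Theory, simulations, and experiments. \emph{IEEE Trans. Control Syst. Technol.}, 24, 2016.
\bibitem{desoer} C.A. Desoer and C.-A. Lin. Tracking and disturbance rejection of MIMO nonlinear systems with PI controller. \emph{IEEE Trans. Automat. Control}, 30, 1985.
\bibitem{devasia} S. Devasia, D. Chen, and B. Paden. Nonlinear inversion-based output tracking. \emph{IEEE Trans. Automat. Control}, 41, 1996.
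\bibitem{encarnacao} P. Encarna\c{c}\~ao, A. Pascoal, and M. Arcak. Path following for marine vehicles in the presence of unknown currents. In \emph{IFAC Symp. Robot Control}, 2000.
\bibitem{fossen} T.I. Fossen. \emph{Handbook of Marine Craft Hydrodynamics and Motion Control}. Wiley, 2011.
\bibitem{frazzoli} E. Frazzoli, M.A. Dahleh, and E. Feron. Maneuver-based motion planning for nonlinear systems with symmetries. \emph{IEEE Trans. Robotics}, 21, 2005.
\bibitem{hung} N.T. Hung, F. Rego, N. Crasta, and A.M. Pascoal. Input-constrained path following for autonomous marine vehicles with a global region of attraction. \emph{IFAC-PapersOnLine}, 51, 2018.
\bibitem{laghrouche} S. Laghrouche, M. Harmouche, and Y. Chitour. Global tracking for an underactuated ships with bounded feedback controllers. arXiv:1303.5120, 2013.
\bibitem{lapierre} L. Lapierre and D. Soetanto. Nonlinear path-following control of an AUV. \emph{Ocean Engineering}, 34, 2007.
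\bibitem{local} M. Maghenem, D.J.W. Belleter, C. Paliotta, and K.Y. Pettersen. Observer based path following for underactuated marine vessels in the presence of ocean currents: A local approach, with proofs. arXiv:1704.00573, 2017.
\bibitem{moe} S. Moe, W. Caharija, K.Y. Pettersen, and I. Schj{\o}lberg. Path following of underactuated marine surface vessels in the presence of unknown ocean currents. In \emph{American Control Conf.}, 2014.
\bibitem{paliotta} C. Paliotta, E. Lefeber, K.Y. Pettersen, et al. Trajectory tracking and path following for underactuated marine vehicles. \emph{IEEE Trans. Control Syst. Technol.}, 27, 2019.
\bibitem{krstic} K.Y. Pettersen and M. Krsti\'c. Control of underactuated surface vessels, Part I: Stabilization in polar coordinates. arXiv:2611.28620, 2026.
\bibitem{saks} S. Saks. \emph{Theory of the Integral}. Second edition, 1937.
\bibitem{shiriaev} A.S. Shiriaev, L.B. Freidovich, and S.V. Gusev. Transverse linearization for controlled mechanical systems with several passive degrees of freedom. \emph{IEEE Trans. Automat. Control}, 55, 2010.
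\bibitem{yi} B. Yi, R. Ortega, I.R. Manchester, and H. Siguerdidjane. Path following of a class of underactuated mechanical systems via immersion and invariance-based orbital stabilization. arXiv:2001.10325, 2020.
\end{thebibliography}

\appendix
\section*{Appendix}

\subsection*{Proof of Lemma \ref{le:obs}}
Compare the two solutions of \eqref{eq:copy} on $I_j$ that correspond to $b_j=0$ and $b_j=\beta_j$. Both inputs are admissible and the initial states agree. Put $B=\ell C_0\beta_j$. By \eqref{eq:mem}, the two values of $w(\hat z)$ differ by at most $B$. By \eqref{eq:mem}, \eqref{eq:rud}, \eqref{eq:T} and \eqref{eq:beta}, the final headings differ by an angle between $KT\beta_j/2$ and $TB\le\pi$. The final values of $\dot q$ therefore differ by at least
\[
\tfrac2\pi\,w_{\min}\,\tfrac12KT\beta_j-B\ge B.
\]
Consequently one of the two solutions has $|\dot q(t_{j+1})-\dot q(t_j)|\ge B/2$.

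For that solution let $y=D_jq$. Then $y(0)=y(T)=0$, the derivative $y'$ is $a_{\max}$-Lipschitz, and $|y'|\ge B/4$ at one endpoint. Also $B/2\le a_{\max}T$. At the distance $s=B/(4a_{\max})\le T/2$ from that endpoint,
\[
|y|\ge\tfrac14Bs-\tfrac12a_{\max}s^2=\frac{B^2}{32a_{\max}}.
\]
So if $b_j=0$ fails to give \eqref{eq:exc}, then $b_j=\beta_j$ gives it.

The true state $z$ enters $Z$ and has the same input as $\hat z$. Hence $z-\hat z=O(e^{-\lambda t})$ by \eqref{eq:mem}. Integration shows that $\psi-\hat\psi$ converges at the same rate to a constant $\varphi$. Thus
\[
\dot p=e^{i\varphi}\dot q+V+O(e^{-\lambda t}).
\]
Since $D_j$ annihilates affine functions, $D_jp=e^{i\varphi}D_jq+O(\vartheta^{4j})$. Dividing by $D_jq(s_j)$ and using \eqref{eq:exc}, we get $\hat c_{j+1}=e^{i\varphi}+O(\vartheta^{2j})$. The increments of $q$ over a window are bounded, so \eqref{eq:obs} gives $\hat V_{j+1}=V+O(\vartheta^{2j})$. \hfill$\blacksquare$

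\subsection*{Proof of Lemma \ref{le:trk}}
Let $b=-k_\psi\tilde\psi_j+b_j$. Let $z^\circ$ solve \eqref{eq:z} on $I_j$ with the applied input $(\delta^*+b,\tau^*)$ and the initial value $z^*(t_j)$. Apply \eqref{eq:mem} and \eqref{eq:rud} to $z^\circ$ and $z^*$, exchanging their roles if $b<0$. This gives
\[
\int_{I_j}\big(r(z^\circ)-r(z^*)\big)\,dt=K_jb\qquad\text{for some }K_j\in[KT-C_0,\ \ell C_0T].
\]
Since $\hat z$ and $z^\circ$ have the same input,
\[
\int_{I_j}|r(\hat z)-r(z^\circ)|\,dt\le\frac{\ell C_0}{\lambda}|\tilde z_j|=\frac Q4|\tilde z_j|.
\]
We have $0\le k_\psi K_j\le1$, and both $b_j$ and $\hat\varphi_{j+1}-\hat\varphi_j$ are $O(\vartheta^j)$. The triangle inequality on the circle, \eqref{eq:mem} and \eqref{eq:T} now give
\begin{align*}
|\tilde\psi_{j+1}|&\le\big(1-k_\psi(KT-C_0)\big)|\tilde\psi_j|+\tfrac Q4|\tilde z_j|+J_{j+1}+O(\vartheta^j),\\
|\tilde z_{j+1}|&\le\tfrac14|\tilde z_j|+C_0k_\psi|\tilde\psi_j|+J_{j+1}+O(\vartheta^j).
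\end{align*}
Add $Q$ times the second inequality to the first. Since $KT-C_0(1+Q)\ge KT/2$, we obtain \eqref{eq:W} with $\varrho=\max\{\frac12,\,1-k_\psi KT/2\}$.

By \eqref{eq:p} and \eqref{eq:nom},
\[
\dot e=V-V^*+e^{i\psi}w(z)-e^{i\psi^*}w(z^*)\quad\text{on }I_j.
\]
On this window, \eqref{eq:mem} and Lemma~\ref{le:obs} give
\begin{align*}
|\hat z-z^*|&\le C_0\big(|\tilde z_j|+k_\psi|\tilde\psi_j|\big)+O(\vartheta^j),\\
|\psi-\psi^*|&\le|\tilde\psi_j|+\ell T\sup_{I_j}|\hat z-z^*|+O(\vartheta^j),
\end{align*}
and $z-\hat z=O(\vartheta^j)$. Since $w$ is bounded and Lipschitz on $Z$, \eqref{eq:e} follows. \hfill$\blacksquare$

\subsection*{Proof of Lemma \ref{le:comp}}
The first two relations in \eqref{eq:nom} are equivalent to
\begin{equation}\label{eq:int}
p_P(\theta(t))-p_P(\theta(s))=\int_s^t\big(e^{i\psi}w(z)+V'\big),\qquad\theta(t)-\theta(s)\ge\sigma_{\min}(t-s),
\end{equation}
for $0\le s\le t$. They are unchanged when a multiple of $L$ is added to $\theta$.

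Take a sequence of nominal motions with rudder bound $a$, normalised so that $\theta(0)\in[0,L]$ and $\psi(0)\in[0,2\pi]$. Their states are uniformly Lipschitz. Along a subsequence, the currents converge, the states converge locally uniformly, and the inputs converge weakly-$*$ in $L^\infty$. The limit input takes its values in the compact convex set $[-a,a]\times\mc T$. Since \eqref{eq:z} is affine in the input, the limit solves \eqref{eq:psi}--\eqref{eq:z}. The relations \eqref{eq:int} and the closed constraints pass to the limit. Hence $\mc K(a)$ is compact.

Now let a solution follow $P$ in the current $V$. Apply the same argument to its shifts by times that tend to infinity. The shifted states $z$ lie in $Z$ after finitely many shifts. By \eqref{eq:obj}, the shifts satisfy \eqref{eq:int}, with $V'=V$, and the task constraint up to errors that vanish locally uniformly. The limit is a nominal motion for $V$, so $V\in\mc F$. \hfill$\blacksquare$

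\subsection*{Proof of Lemma \ref{le:reg}}
Write $\mc K=\mc K(a)$. Suppose first that, for every $\varepsilon$, $l$ and $x$ with $(V,x)\in\mc K$, we can satisfy \eqref{eq:reg} without the lower bound $\eta$. Apply this, with $\varepsilon/2$, to the points of a finite $\varepsilon/2$-net of the compact set $\{x:(V,x)\in\mc K\}$. Let $\eta>0$ be the least of the finitely many distances $|V'-V|$ so obtained. Then \eqref{eq:reg} holds, and $V$ is regular.

Fix a countable base of $(\R/L\mathbb Z)\times\mathbb S^1\times Z$. For a member $O$ of this base and an integer $m\ge1$, define
\begin{align*}
\mc E_O&=\{V':\ (V',x')\in\mc K\text{ for some }x'\in O\},\\
\mc E_{O,l,m}&=\{V\in\mc E_O:\ \text{no }V'\in\mc E_O\text{ has }V'-V\in S_l\text{ and }|V'-V|<1/m\}.
\end{align*}
If $V\in\mc F(a)$ is not regular, the property in the first paragraph fails for some $\varepsilon$, $l$ and $x$. Choose $O$ that contains $x$ and lies in the open $\varepsilon$-ball about $x$, and choose $m\ge1/\varepsilon$. Then $V\in\mc E_{O,l,m}$.

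Cut each $\mc E_{O,l,m}$ into finitely many pieces of diameter less than $1/m$. If $V_1$ and $V_2$ lie in the same piece, then neither $V_1-V_2$ nor $V_2-V_1$ lies in $S_l$. With $h=e^{-il\pi/6}(V_1-V_2)$, this means that
\[
|\operatorname{Re}h|\le\cot(\pi/12)\,|\operatorname{Im}h|.
\]
Each piece is therefore contained in a rotated Lipschitz graph. There are countably many pieces in all. \hfill$\blacksquare$

\subsection*{Proof of Proposition \ref{pr:gen}}
\emph{The assumptions.} Let $A=Df(0)$, let $P_0A+A^TP_0=-I$, and put $Z=\{z^TP_0z\le\varepsilon^2\}$. Take $\varepsilon$ small, and then $\bar\delta\le\varepsilon$ small in terms of $\varepsilon$. Then $Z$ is forward invariant, $w\ne0$ on $Z$, and every solution enters $Z$ by input-to-state stability. The difference $\Delta=z_2-z_1$ of two solutions in $Z$ satisfies
\[
\dot\Delta=A(t)\Delta+g(z_2)(\delta_2-\delta_1),\qquad A(t)=A+O(\varepsilon),\quad g(z_2)=g(0)+O(\varepsilon),
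\]
with uniform constants. The function $\Delta^TP_0\Delta$ gives \eqref{eq:mem}. If $\Delta(0)=0$ and $\delta_2-\delta_1=b$, then $(r(z_2)-r(z_1))/b$ stays within $O(\varepsilon)$ of the step response of the linearisation. That response tends exponentially to $H(0)/U>0$. This gives \eqref{eq:rud} with $K=H(0)/(2U)$, after enlarging $C_0$.

\emph{Reduction to a differential equation.} Put $\alpha=\psi-\gamma(\theta)$ and $V_P=e^{-i\gamma(\theta)}V$. Define real quantities $\sigma$ and $y$ by $\sigma+iy=e^{i\alpha}w(z)+V_P$, and consider
\[
\dot\theta=\sigma,\qquad\dot\alpha=r(z)-\kappa\sigma,\qquad\dot V_P=-i\kappa\sigma V_P,\qquad\dot z=f(z)+g(z)\delta.
\]
The first relation in \eqref{eq:nom} holds when $y\equiv0$. On a straight path this is achieved by $z=0$, $\delta=0$ and $\alpha=\alpha_0(V_P):=-\arcsin(\operatorname{Im}V_P/U)$. The corresponding speed satisfies $\sigma_0(V_P)\ge U-V_{\max}$.

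By (d) and the Leibniz rule, $\delta$ does not appear in the derivatives of $\sigma+iy=e^{-i\gamma}(e^{i\psi}w+V)$ of order less than $k$. The derivative of order $k$ is affine in $\delta$, with a coefficient of the form $e^{i\alpha}g_k(z)$. By (b) and (d), $g_k(0)$ is purely imaginary and nonzero. Since $\cos\alpha_0$ is bounded away from zero, the equation
\begin{equation}\label{eq:y}
(1+d/dt)^ky=0
\end{equation}
can be solved for $\delta$. The solution is a smooth function of $\xi=(z,\alpha-\alpha_0)$, $V_P$ and $\boldsymbol\kappa=(\kappa,\dots,\kappa^{(k-1)})$, for small $(\xi,\boldsymbol\kappa)$ and $|V_P|\le V_{\max}$. It vanishes at $(\xi,\boldsymbol\kappa)=0$. With this input, and with $\theta$ as the independent variable,
\begin{equation}\label{eq:xi}
\sigma_0(V_P)\,\xi'=\mc M(V_P)\xi+\mc R(\xi,V_P,\boldsymbol\kappa),
\end{equation}
where $\mc M$ and $\mc R$ are smooth, and $\mc R$ and $\partial_\xi\mc R$ vanish at $(\xi,\boldsymbol\kappa)=0$.

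\emph{The linear part.} Write $\tilde\alpha=\alpha-\alpha_0$. The linear part of $y$ is
\[
\sin\alpha_0\;c_uz_e+\cos\alpha_0\,(U\tilde\alpha+c_vz_o).
\]
Hence $\mc M$ is block triangular with respect to the splitting $(z_e;z_o,\tilde\alpha)$. Its first diagonal block is $A_e$. The second describes the system $\dot z_o=A_oz_o+B_o\delta$, $\dot{\tilde\alpha}=c_rz_o$ under the feedback defined by $(1+d/dt)^k(U\tilde\alpha+c_vz_o)=0$. It does not depend on $V_P$.

This block has no imaginary eigenvalue. Indeed, a solution proportional to $e^{i\omega t}$, with $\omega$ real, must have $U\tilde\alpha+c_vz_o=0$. Differentiation gives $H(i\omega)\delta=0$. By (c), $\delta=0$, and then $z_o=0$ and $\tilde\alpha=0$.

Change the independent variable by $ds=d\theta/\sigma_0$ and solve the two constant hyperbolic blocks in turn. This shows that, for bounded continuous $F$, the equation $\sigma_0\xi'=\mc M\xi+F$ has a unique bounded solution on $\R$. It satisfies $\|\xi\|_\infty\le\Gamma\|F\|_\infty$, where $\Gamma$ is independent of the path and of $V$.

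\emph{The nominal motions.} Restrict $(\xi,\boldsymbol\kappa)$ to a product of small balls on which $\Gamma|\partial_\xi\mc R|\le\frac12$. We have $\mc R(0,V_P,\boldsymbol\kappa)=O(\kappa_0)$. For small $\kappa_0$, the contraction principle therefore gives a solution of \eqref{eq:xi} on $\R$ with $\|\xi\|_\infty=O(\kappa_0)$, uniformly in the path and in $V$. After reducing $\kappa_0$, it has $z\in Z$, $|\delta|\le\bar\delta/2$ and $\sigma\ge\sigma_{\min}$. As a function of time, $y$ is bounded on the whole line and solves \eqref{eq:y}, so $y\equiv0$. The part with $\theta\ge0$ is a nominal motion.

Let $\xi_1$ and $\xi_2$ be the solutions for currents $V_1$ and $V_2$. At each $\theta$, the two values of $V_P$ are at distance $|V_1-V_2|$. Since $\xi_2$ and $\xi_2'$ are uniformly bounded, $\xi_1-\xi_2$ solves the linear equation for $V_1$ with a forcing term that satisfies
\[
\|F\|_\infty\le\tfrac1{2\Gamma}\|\xi_1-\xi_2\|_\infty+C_2|V_1-V_2|
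\]
for a uniform constant $C_2$. Hence $\|\xi_1-\xi_2\|_\infty\le2\Gamma C_2|V_1-V_2|$. Since $\alpha_0$ is Lipschitz, Condition~\ref{co:lip} holds with $\mu=\bar\delta/2$. \hfill$\blacksquare$

\subsection*{Proof of Proposition \ref{pr:src}}
Take $Z=\{|u_r-u|\le\varepsilon,\ |r|\le2\bar\delta,\ |v_r|\le\bar v\}$. Choose $\varepsilon<u$ so small that $Y(u_r)\le Y/2$ on $Z$, and then take $\bar v\ge3u/2$ large. This set is forward invariant and every solution enters it. The equations for the difference of two solutions in $Z$ are triangular, with bounded coefficients and uniformly negative diagonal entries. This gives \eqref{eq:mem}. Inequality \eqref{eq:rud}, with $K=1$, follows from \eqref{eq:loops}.

Set $u_r=u$ and $\psi=\gamma+\alpha(v_r,V_N)$. The speed along the path is then $\sigma=S+V_T\ge u/2$, where $S=\sqrt{u_t^2-V_N^2}$. Let primes denote derivatives in $\theta$. Since $V_N'=-\kappa V_T$ and $\partial\alpha/\partial V_N=-1/S$, equation \eqref{eq:sway} becomes
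\begin{equation}\label{eq:v}
C_rv_r'=X\kappa\,\frac\sigma S+Y\frac{v_r}\sigma.
\end{equation}
At $|v_r|=3u/2$ we have $\sqrt3\,u\le S\le\frac{\sqrt{13}}2u$, and hence
\[
\frac{\sigma^2}S=S+2V_T+\frac{V_T^2}S\le\Big(\frac{\sqrt{13}}2+1+\frac1{4\sqrt3}\Big)u<3u=2|v_r|.
\]
Since $|X\kappa|\le|Y|/2$, the damping term in \eqref{eq:v} dominates there. The solution with $v_r(0)=0$ therefore stays in $|v_r|\le3u/2$.

To compare two currents, use the variable $\zeta=v_r-X\alpha(v_r,V_N)$. It satisfies $\partial\zeta/\partial v_r=C_r$ and $\zeta'=X\kappa+Yv_r/\sigma$. We have
\[
\frac{\partial}{\partial v_r}\frac{v_r}\sigma=\frac{u^2-V_N^2+V_TS}{S\sigma^2}.
\]
For $|V|\le u/2$ and $|v_r|\le3u/2$ the numerator has a positive lower bound, because
\[
V_N^2+|V_T|S\le\tfrac14u^2-V_T^2+|V_T|u_t\le\tfrac12uu_t\le\tfrac{\sqrt{13}}4u^2<u^2.
\]
On the same compact set, $C_r$ has positive lower and upper bounds. By the mean value theorem, the solutions for two currents satisfy
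\[
(\zeta_1-\zeta_2)'=-c(\theta)(\zeta_1-\zeta_2)+O(|V_1-V_2|),\qquad c(\theta)\ge c_{\min}>0,
\]
with uniform constants, and their initial difference is $O(|V_1-V_2|)$. Thus $\zeta$, $v_r$ and $\psi$ are Lipschitz in $V$, uniformly in $\theta\ge0$.

By \eqref{eq:v}, the yaw rate $r=\sigma(\kappa+\alpha')$ is a smooth function of $(v_r,V_T,V_N,\kappa)$. It is therefore bounded and Lipschitz in $V$ as well. The command $\delta=r+\dot r/k_r$ is uniformly bounded because $\kappa'$ is bounded. Any $\bar\delta$ strictly above the bounds on $|r|$ and $|\delta|$ gives Condition~\ref{co:lip}. \hfill$\blacksquare$

\end{document}
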